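# How Many Activations Does It Take to Learn a Rotation?

Claude

*Autonomous unpublished manuscript*

## Abstract

Rotations for low-bit quantization are learned from calibration activations, and ThinQuant shows empirically that a few hundred can be enough. We determine, up to logarithmic factors, how many are needed in the worst case. Consider any symmetric 2-convex norm that penalizes outliers in dimension $d$, and let $k$ be its Dvoretzky dimension. The answer is $d^2/k$.

Above this budget, leverage-score sampling preserves the mean squared norm for all rotations at once. For activations close enough to rank $r$, the budget falls to $rd/k$, which can be much smaller than $d$. Below $d^2/k$, no selection rule and no learning algorithm can guarantee to beat a random rotation, even when some rotation makes every activation asymptotically flat.

For the fourth-power loss, selection is strictly stronger than sampling. The optimal budget is $d^{3/2}$, whereas uniform, norm-based and leverage-score sampling need $d^2$.

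## 1 Introduction

A few large coordinates can dominate the error of a quantized activation. Rotation-based quantization replaces each activation $x\in\mathbb R^d$ by $Rx$ and folds $R^{\mathsf T}$ into the weights. QuaRot draws $R$ at random [1], while SpinQuant and DartQuant fit it to calibration data [2, 3].

ThinQuant, by Makni, Lucas and Mazumder [4], fits $R$ to a few hundred selected activations. It proves that its subset approximates the full objective on average over *Haar-random* rotations, with an error controlled by a miss probability. This does not control the rotation that is *learned* from the subset. The question behind the method therefore remains: how small can a calibration set be, if the rotation learned from it must be nearly optimal on all activations?

A rotation has about $d^2/2$ parameters and an activation has $d$ coordinates, so both $d$ and $d^2$ are plausible answers. We show that the whole range occurs, and that one parameter of the loss decides the answer. Informally, a loss of Dvoretzky dimension $k$ extracts $k$ bits about the rotation from each activation.

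Our **contributions** are the following.

- **A guarantee for the learned rotation.** A sample of $\widetilde O(rd/k)$ activations preserves the loss of every linear transform on data of rank $r$ (Theorem 1). For nearly low-rank data, solving ThinQuant's thin problem on this sample gives a nearly optimal full rotation (Corollary 1).
- **A matching limit on all selection rules.** With fewer than $d^2/k$ activations, up to logarithms, every scheme can be forced to the loss of a Haar rotation, including its leading constant. This holds for each norm, on data that can be flattened almost perfectly (Theorem 2).
- **A separation between selection and sampling.** For the $p$-th power loss, the optimal number of selected activations is $\widetilde\Theta(d^{2-2/p})$. At $p=4$ this is $d^{3/2}$, and standard sampling needs $d^2$ (Theorem 3).

## 2 Related work

**Rotation learning.** The methods in [2, 3, 4] choose their calibration budgets empirically. Fourth-power losses appear in KurTail [5] and, with centering, in ThinQuant. We know of no earlier matching bounds on the calibration budget.

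**Sparsification and uniform convergence.** The closest upper bound is due to Jambulapati, Lee, Liu and Sidford [6]. Applied in the space of $d\times r$ matrices, their results give $\widetilde O(rd)$ activations for squared $\ell_p$ and $\ell_\infty$ norms. Theorem 1 matches this for $\ell_\infty$ and saves a factor $k$ in general. Bounds for general Lipschitz losses pay for the output dimension [7], and this is unavoidable even for convex losses [8]. Our saving comes from permutation symmetry.

For $p$-th powers, Lewis-weight sampling uses $\widetilde O(d^{p/2})$ points [9, 10]. That order is necessary for both strong and weak coresets in multiple $\ell_p$ regression [11]. Theorem 3 goes below it in the sample compression model of Littlestone and Warmuth [12].

**Borrowed techniques.** Błasiok et al. [13] showed that measure concentration governs the streaming complexity of symmetric norms. We use the subsampling of level sets that they adapt from Indyk and Woodruff [14]. We combine it with perceptron covers [15] and offset symmetrization [16]. The deletion step in Algorithm 1 is in the spirit of the container method [17].

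## 3 Method

We write $|z|$ for the Euclidean norm, $z^2$ for the coordinatewise square, and $g$ for a standard Gaussian vector or scalar. The constants $c,C$ may change from line to line. The notation $\widetilde O,\widetilde\Theta$ hides powers of logarithms.

### 3.1 Outlier losses and selection schemes

**Outlier norms.** An *outlier norm* on $\mathbb R^d$ has the form $\|z\|^2=\Psi(z^2)$, where $\Psi$ is a norm invariant under permutations and sign changes, scaled so that $\Psi(1,\dots,1)=d$. These are the symmetric 2-convex norms, also called Q-norms [18]. They include $\sqrt d\,\|z\|_\infty$ and $d^{1/2-1/p}\|z\|_p$ for $p\ge2$. Set
$$
b=\|e_1\|,\qquad k=\frac d{b^2},\qquad G=\frac{\mathbb E\|g\|^2}{d}.
$$

For $y\ge0$, let $T_j(y)$ be the sum of its $j$ largest entries. Ky Fan dominance [18, Chapter IV] states that $T_j(y)\le T_j(y')$ for all $j$ implies $\Psi(y)\le\Psi(y')$. It gives
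$$
\max\{|z|,\ b\|z\|_\infty\}\le\|z\|\le\min\{b|z|,\ \sqrt d\,\|z\|_\infty\}.\tag{1}
$$
Hence $1\le k\le d$ and $1\le G\le(2+o(1))\ln d$. The usual Dvoretzky dimension is $\mathbb E\|g\|^2/b^2=kG$, which agrees with $k$ up to a logarithm.

**Calibration loss.** For nonzero activations $x_1,\dots,x_N\in\mathbb R^d$, define
$$
L(R)=\frac{\sum_i\|Rx_i\|^2}{\sum_i|x_i|^2}.
$$
Every rotation has $L(R)\ge1$. Equality holds if each $Rx_i$ is *flat*, meaning that its coordinates have equal magnitude. A Haar rotation uses no data and has $\mathbb E L(R)=G$.

**Selection schemes.** A *$(B,M)$-scheme* consists of a selector and a learner. The selector reads all the activations. It passes a list of at most $B$ of them, repeats allowed, and a message of at most $M$ bits to the learner. The learner outputs an orthogonal matrix. Both may use randomness and unlimited computation. The message can carry rounded importance weights. ThinQuant is a scheme with $M=0$.

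### 3.2 A calibration set that is valid for every rotation

Let the activations span a space of dimension $r$, and let $\Sigma=\sum_ix_ix_i^{\mathsf T}$. Their normalized leverage scores $p_i=x_i^{\mathsf T}\Sigma^{+}x_i/r$ sum to one.

**Theorem 1 (Sufficient budget).** *Fix an outlier norm and $0<\varepsilon<1$. Draw*
$$
B=\Big\lceil C\varepsilon^{-7}\,\frac{rd}{k}\,\ln^5\frac{2rd}{\varepsilon}\Big\rceil
$$
*independent indices $i_1,\dots,i_B$ with probabilities $p_i$. With probability at least $0.99$, every linear map $A$ from the span of the activations to $\mathbb R^d$ satisfies*
$$
\frac1B\sum_{s=1}^B\frac{\|Ax_{i_s}\|^2}{p_{i_s}}=(1\pm\varepsilon)\sum_{i=1}^N\|Ax_i\|^2.\tag{2}
$$

Since $A$ is arbitrary, the theorem also covers centering and learned scalings. The ambient dimension of the activations plays no role.

The proof is in Appendix A. A symmetric norm depends only on how many coordinates reach each level. Low levels matter only when many coordinates reach them, so a few rows of $A$ suffice to estimate their counts. High levels need more rows, but only a coarse description of each. The two effects cancel, and every level costs $\widetilde O(rd/k)$ bits.

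**Corollary 1 (Nearly low-rank activations).** *Suppose an orthogonal projection $P$ of rank $r$ satisfies*
$$
\sum_i|x_i-Px_i|^2\le\varepsilon^2\frac kd\sum_i|x_i|^2 .
$$
*Sample as in Theorem 1, using the leverage scores of the vectors $Px_i$. With probability at least $0.98$, equation (2) holds for the original activations and all rotations, with $C\varepsilon$ in place of $\varepsilon$.*

*Proof.* Theorem 1 applies to the $Px_i$. By (1), every rotation satisfies
$$
\sum_i\|R(x_i-Px_i)\|^2\le b^2\sum_i|x_i-Px_i|^2\le\varepsilon^2\sum_i\|Rx_i\|^2 .
$$
With probability $0.99$, the sampled version of the middle sum is at most $100$ times the full one. Apply the triangle inequality to the square roots of the full and sampled losses. ∎

When $r$ is smaller than $k$ by a factor $\mathrm{poly}(\ln d/\varepsilon)$, the sample has fewer than $d$ vectors. The exact reduction of [4, Theorem 2] then turns the sampled problem into one on a thin Stiefel manifold. By Corollary 1, *every* completion of its minimizer is $(1+O(\varepsilon))$-optimal for $L$.

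### 3.3 No selection rule can use fewer activations

A selector might exploit the geometry of the data, and a learner needs only one good rotation. Neither freedom lowers the budget. In the next theorem, $o(1)$ tends to zero as $d\to\infty$, uniformly over norms and schemes.

**Theorem 2 (Necessary budget).** *Fix an outlier norm and a $(B,M)$-scheme with*
$$
B\le\frac{d^2}{k\ln^{125}d},\qquad M\le\frac{d^2}{\ln^{48}d}.
$$
*There are $d^5$ activations, all of length $1+o(1)$, with the following properties.*

1. *Some $R^\star\in\mathrm{SO}(d)$ has $\max_i\|R^\star x_i\|_\infty\le(1+o(1))/\sqrt d$. In particular, $L(R^\star)=1+o(1)$.*
2. *With probability $1-o(1)$, the output of the scheme has $L(R)\ge(1-o(1))\,G$.*

For the $\ell_\infty$ norm, this also applies to ThinQuant's worst-case objective $\max_i\|Rx_i\|_\infty$. With $d^2/\ln^{125}d$ activations, every scheme can be off by a factor $(1-o(1))\sqrt{2\ln d}$.

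The proof is in Appendix B. Each hard activation is a random sign vector with one spike, followed by a small noisy block. The rotation $R^\star$ cancels the spike against a signal hidden in that block. An activation reveals only $\widetilde O(k)$ bits about the hidden basis, and $\widetilde\Omega(d^2)$ bits are needed.

A learner without those bits must spread the spike over many coordinates. Doing so also mixes the signs, and the central limit theorem makes the result Gaussian.

### 3.4 The fourth-power loss

For $p>2$, consider
$$
L_p(R)=d^{p/2-1}\frac{\sum_i\|Rx_i\|_p^p}{\sum_i|x_i|^p}.
$$
Up to centering and scale, $L_4$ is the loss that ThinQuant optimizes. It gives more weight to rare activations than $L$ does, and this lets selection outperform sampling.

**Theorem 3 (Selection versus sampling).** *Fix $p>2$ and $0<\varepsilon<1$.*

*(a) There is a $(B,M)$-scheme with $B,M\le C_{p,\varepsilon}\,d^{2-2/p}\ln d$ whose output satisfies $\mathbb E L_p(R)\le(1+\varepsilon)\min_{\mathrm{SO}(d)}L_p$ on every input.*

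*(b) For every scheme with $B\le d^{2-2/p}/\ln^{125}d$ and $M\le d^2/\ln^{48}d$, there is an input with $\min L_p=1+o(1)$ on which $L_p(R)\ge\mathbb E|g_1|^p-o(1)$ with probability $1-o(1)$.*

*(c) Let $p=4$. Suppose the activations are drawn independently, with probabilities that are uniform or proportional to $|x_i|^2$, $|x_i|^4$ or the leverage scores. Then the conclusion of (b) holds for all $B\le d^2/\ln^{159}d$. Conversely, $C_\varepsilon d^2\ln d$ draws proportional to $|x_i|^4$ preserve $L_4$ within $1\pm\varepsilon$ for all rotations, with probability $0.99$.*

The proof is in Appendix C. The scheme in (a) handles moderate coordinates by a sample and large coordinates by adaptive selection.

Write $V=\sqrt d\,R$, with rows $v_j$, and put $\lambda=d^{1/p}$ and $\eta=\varepsilon d^{-p/2}$. The *clipped loss* replaces $|\langle v_j,x\rangle|^p$ by $\min\{|\langle v_j,x\rangle|,\lambda/\varepsilon\}^p$ for unit vectors $x$. A *cap at $W$* is a set
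$$
\{V:\langle v_j-w_j,u\rangle>\lambda\},\qquad j\le d,\quad|u|=1,
$$
where $w_j$ is row $j$ of $W$. Let $\mathcal N$ be a fixed $\varepsilon d^{-p}$-net of $\sqrt d\,\mathrm{SO}(d)$ in operator norm, with $\ln|\mathcal N|\le C_{p,\varepsilon}d^2\ln d$. Let $V^\star$ minimize $L_p$ on $\mathcal N$.

> **Algorithm 1: Selection for the $p$-th power loss**
>
> 1. The selector sends a sample that approximates the clipped loss. It also sends the sampled clipped loss of $V^\star$, rounded up to a multiple of $\varepsilon$. Let $\mathcal G$ be the set of $V\in\mathcal N$ whose sampled clipped loss is at most this value. Set $W=0$.
> 2. Starting from all of $\mathcal G$, the learner repeatedly deletes a cap at $W$ that holds more than an $\eta$ fraction of the remaining matrices. It chooses caps by a fixed rule and stops when none qualifies.
> 3. If nothing remains, the selector sends the position in this sequence of a cap containing $V^\star$.
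> 4. Otherwise, if a cap at $W$ with $u=\pm x_i/|x_i|$ contains $V^\star$, the selector sends $x_i$, $j$ and the sign.
> 5. If a cap was sent, set $w_j\leftarrow w_j+\lambda u$ and return to step 2. If not, the learner outputs $V/\sqrt d$ for a uniformly random remaining $V$.

## 4 Budgets for standard losses

The table lists the worst-case budgets, each necessary and sufficient up to logarithmic factors. On the hard instances the optimal loss is $1+o(1)$. The last column is the asymptotic loss that can be forced below the budget.

| Loss per activation | $k$ | Budget | Loss below budget |
|---|---|---|---|
| Largest squared coordinate | $1$ | $d^2$ | $2\ln d$ |
| Mean of the $s=o(d)$ largest squares | $s$ | $d^2/s$ | $2\ln(d/s)$ |
| Squared $\ell_p$ norm | $d^{2/p}$ | $d^{2-2/p}$ | $(\mathbb E\lvert g_1\rvert^p)^{2/p}$ |
| Fourth power, selected | $\sqrt d$ | $d^{3/2}$ | $3$ |
| Fourth power, sampled | $\sqrt d$ | $d^2$ | $3$ |

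**Grouped quantization.** The first loss is proportional to the mean squared error of dithered rounding when each token's step size is set by its largest coordinate. Suppose instead that each group of $d_0$ coordinates has its own step size. Each group is the output of a linear map into $\mathbb R^{d_0}$, so Theorem 1 applies with $d_0$ in place of $d$. One sample of $\widetilde O(rd_0)$ activations then preserves the error of all groups under all rotations.

## 5 Conclusions and Limitations

The calibration budget of rotation learning is the number of parameters divided by the Dvoretzky dimension of the loss. Budgets below $d$ are justified when the activations are nearly low-rank and the loss averages over many coordinates. For mean squared losses, leverage-score sampling is already optimal in the worst case. For the fourth-power loss, selection saves a factor $\sqrt d$, up to logarithms.

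**Limitations.** The results are asymptotic. The logarithmic factors are large and unoptimized, so they give no numerical budgets for current models. The lower bounds use constructed data of nearly full rank and uncentered losses. We do not address the cost of solving the sampled problem. Algorithm 1 takes exponential time and its selector knows a near-optimal rotation, so Theorem 3(a) is an information-theoretic statement.

## A Proof of Theorem 1

We may assume that $\varepsilon$ is below a small absolute constant. We first turn covering bounds into sampling bounds, and then construct the covers.

**Lemma 1.** *Let $\mathcal F\ni0$ be a class of functions from a finite probability space to $[0,T]$. Let $\mathcal T=\{\varepsilon2^j<T:j\ge0\}$. Suppose that for each $t\in\mathcal T$ and any points $x_1,\dots,x_B$, the class splits into at most $e^{\mathcal H(t)}$ cells, such that any $f,f'$ in one cell satisfy*
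$$
f(x_i)\le(1+\varepsilon)f'(x_i)+\varepsilon t\qquad(i\le B).\tag{3}
$$
*Assume $B\ge\varepsilon^{-2}\sum_{t\in\mathcal T}t\,\mathcal H(t)$. Then, with probability $0.99$, the mean $\widehat{\mathbb E}$ over $B$ independent samples satisfies*
$$
|\widehat{\mathbb E}f-\mathbb Ef|\le C\varepsilon(1+\mathbb Ef)\quad\text{for all }f\in\mathcal F.
$$

*Proof.* Put $\theta=50\varepsilon$ and
$$
\Delta_\pm=\sup_f\big[\pm(\mathbb Ef-\widehat{\mathbb E}f)-\theta(\mathbb Ef+\widehat{\mathbb E}f)\big]\ge0 .
$$
Replace $\mathbb E f$ by its mean over a second sample, and swap the two samples according to independent signs $\sigma_i$. This gives
$$
\mathbb E\Delta_\pm\le\frac2B\,\mathbb E\sup_f\sum_i(\sigma_i-\theta)f(x_i).
$$

Fix the points. Write $f=\min(f,\varepsilon)+\sum_{t\in\mathcal T}f_t$, where $f_t=\min\{(f-t)_+,t\}$. At each scale $t$, choose one representative of each cell. Let $\bar f_t$ be the same truncation applied to the representative of the cell of $f$.

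By (3), at every sample point,
$$
|f_t-\bar f_t|\le3\varepsilon t\,\mathbf 1\{f>t/2\}.
$$
Summing over the dyadic scales gives $\sum_t|f_t-\bar f_t|\le12\varepsilon f$. Half of the offset $\theta$ absorbs this error, so
$$
\sum_i(\sigma_i-\theta)f(x_i)\le B\varepsilon+\sum_t\sum_i(\sigma_i-\theta/2)\bar f_t(x_i).
$$

For $0\le u\le t$ we have $\mathbb E\exp\big(\frac\theta t(\sigma_i-\frac\theta2)u\big)\le1$. The expected maximum of the inner sum over the cells is therefore at most $t\mathcal H(t)/\theta$. Hence $\mathbb E\Delta_\pm\le3\varepsilon$, and Markov's inequality finishes the proof. ∎

**The perceptron bound.** Let $x_1,\dots,x_B$ be unit vectors and let $\beta>0$. For every vector $a$, there is a sum $\hat a$ of at most $|a|^2/\beta^2$ terms $\pm\beta x_i$ such that
$$
|\langle a-\hat a,x_i\rangle|\le\beta\qquad(i\le B).\tag{4}
$$
Indeed, start at $\hat a=0$. Whenever (4) fails for some $i$, adding one of $\pm\beta x_i$ lowers $|a-\hat a|^2$ by at least $\beta^2$.

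**Lemma 2.** *Consider the functions $x\mapsto\|Ax\|^2$ on the unit sphere of $\mathbb R^r$, where $\|A\|_F^2\le r$. For $t\ge\varepsilon$, condition (3) holds with*
$$
\mathcal H(t)\le\frac{C\,rb^2\kappa^4}{\varepsilon^5t},\qquad\kappa=\ln\frac{4drB}\varepsilon .
$$

*Proof.* It suffices to obtain (3) with $C\varepsilon$ in place of $\varepsilon$. We give each matrix a short description, and then show that equal descriptions force close norms.

*The description.* Write $n_z(s)=\#\{j:|z_j|>s\}$. Use the levels $s=s_0(1+\varepsilon)^m\le\sqrt r$, where $s_0=\varepsilon/d$ and $m\ge0$. There are at most $C\kappa/\varepsilon$ of them. Put
$$
Q=\frac{b^2\kappa^2}{\varepsilon^2t},\qquad\pi_s=\min\{1,Qs^2\}.
$$

At level $s$, keep each row of $A$ independently with probability $\pi_s$. Replace each kept row by its approximation (4) with $\beta=\varepsilon s$, and replace the other rows by zero. Call the result $A_s$.

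The expected number of terms in $A_s$ is at most $\pi_sr/(\varepsilon s)^2\le Qr/\varepsilon^2$. With probability at least $1/2$, there are at most $2Qr/\varepsilon^2$ terms.

Let $z=Ax_i$. By (4), the count $n_{A_sx_i}(s)$ includes every kept row with $|z_j|>(1+\varepsilon)s$, and only kept rows with $|z_j|>(1-\varepsilon)s$. Bernstein's inequality and a union bound show that, with probability $3/4$, for all $i\le B$,
$$
(1-\varepsilon)\pi_s\,n_z((1+\varepsilon)s)-a_s\le n_{A_sx_i}(s)\le(1+\varepsilon)\pi_s\,n_z((1-\varepsilon)s)+a_s.\tag{5}
$$
Here $a_s=C\kappa/\varepsilon$ if $\pi_s<1$, and $a_s=0$ otherwise.

For each $A$ and $s$, fix an outcome with both properties. Let the family $(A_s)_s$ define the cell of $A$. Each term is specified by a row, a sample index and a sign. Thus
$$
\mathcal H(t)\le\frac{C\kappa}\varepsilon\cdot\frac{2Qr}{\varepsilon^2}\cdot\ln(2dB+1),
$$
which is the claimed bound.

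*Matrices in one cell.* Let $A,A'$ share a cell, and put $z=Ax_i$ and $z'=A'x_i$. For $2s_0\le u\le\sqrt r$, apply (5) to both matrices at the level $s$ with $(1+\varepsilon)s\le u<(1+\varepsilon)^2s$. This gives
$$
n_z(u)\le(1+3\varepsilon)\,n_{z'}((1-3\varepsilon)u)+\frac{C\varepsilon t}{b^2\kappa u^2}.
$$
For $u>\sqrt r$ we have $n_z(u)=0$. Now use
$$
T_j(z^2)=\int_0^\infty\min\{j,n_z(u)\}\,2u\,du .
$$
The range $u<2s_0$ contributes at most $4\varepsilon^2/d\le4\varepsilon t/b^2$. Therefore, for every $j$,
$$
T_j(z^2)\le(1+C\varepsilon)\,T_j(z'^2)+C\varepsilon t/b^2 .
$$

The right side is $T_j$ of the vector obtained by sorting $(1+C\varepsilon)z'^2$ in decreasing order and adding $(C\varepsilon t/b^2)e_1$. Ky Fan dominance and $\Psi(e_1)=b^2$ give $\|z\|^2\le(1+C\varepsilon)\|z'\|^2+C\varepsilon t$. ∎

*Proof of Theorem 1.* Identify the span of the activations with $\mathbb R^r$. Let $x$ be the unit vector along $\Sigma^{-1/2}x_i$, chosen with probability $p_i$. Then $\mathbb Exx^{\mathsf T}=I/r$. After absorbing $\Sigma^{1/2}$ into $A$, equation (2) becomes
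$$
\widehat{\mathbb E}\|Ax\|^2=(1\pm\varepsilon)\,\mathbb E\|Ax\|^2 .
$$

By homogeneity, assume $\mathbb E\|Ax\|^2=1$. Then (1) gives $\|A\|_F^2=r\,\mathbb E|Ax|^2\le r$. The class in Lemma 2 is bounded by $T=b^2r$, so it has at most $C\kappa$ dyadic scales. Lemma 1 therefore applies once $B\ge Crb^2\kappa^5/\varepsilon^7$. Substitute $b^2=d/k$ and rescale $\varepsilon$. ∎

## B Proof of Theorem 2

Throughout, $d$ is large and
$$
\ell=\ln d,\qquad n=\lfloor d/\ell^2\rfloor,\qquad\delta=\ell^{-2},\qquad\tau=\ell^{-13},\qquad N=d^5 .
$$
For a matrix $A$, let $h_s(A)^2=\sum_{i,a}(|A_{ia}|-s)_+^2$. Thus $h_s$ is the Frobenius distance to the set of matrices with entries in $[-s,s]$.

We use two published facts.

- **Concentration on the rotation group** [19, Theorem 5.17]. If $F$ is 1-Lipschitz in Frobenius norm and $O$ is Haar in $\mathrm{SO}(n)$, then $\Pr[F(O)\ge\mathbb EF+t]\le e^{-cnt^2}$.
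- **Gaussian coupling** ([20, Theorem 1.1], with Strassen's theorem). Let $S$ be a sum of independent centered vectors in $\mathbb R^2$, each of length at most $\beta$. For each $t>0$, it can be coupled with a centered Gaussian $Z$ of the same covariance so that $\Pr[|S-Z|>t]\le Ce^{-ct/\beta}$.

### B.1 The activations

Draw $O$ from Haar measure on $\mathrm{SO}(n)$. Given $O$, draw $N$ independent copies of
$$
x=\frac1{\sqrt n}\,(y,\ Ou+\delta g,\ 0)\in\mathbb R^n\oplus\mathbb R^n\oplus\mathbb R^{d-2n}.
$$
To define $(y,u)$, let $\xi\in\{\pm1\}^n$ and $a\in\{1,\dots,n\}$ be uniform, and let $\chi$ be Bernoulli with mean $\varphi$. These variables, $g$ and $O$ are independent. There are two models.

- **Spiked:** $y=\xi+\chi\Lambda e_a$ and $u=-\chi\Lambda e_a/\delta$, where $\Lambda^2\le\delta^4n$.
- **Plain:** $y=0$ and $u=\xi$.

**A flattening rotation.** Put $g'=O^{\mathsf T}g$ and $w=u+\delta g'$. With probability $1-o(1)$, all $N$ samples have $|g'|\le2\sqrt n$ and $\|g'\|_\infty\le C\sqrt\ell$. In particular, all have length $1+o(1)$.

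In the spiked model, an orthogonal map depending only on $O$ sends $\sqrt n\,x$ to the pair
$$
f=\frac{y+\delta w}{\sqrt{1+\delta^2}}=\frac{\xi+\delta^2g'}{\sqrt{1+\delta^2}},\qquad f^\perp=\frac{w-\delta y}{\sqrt{1+\delta^2}}.
$$
In the plain model, take $f=w$ and $f^\perp=0$. In both cases, $\|f\|_\infty\le1+o(1)$ and $|f^\perp|\le5\delta\sqrt n$.

Replace each entry of $f$ by $\nu=\lfloor(1-1/\ell)d/n\rfloor$ copies, each divided by $\sqrt\nu$. At least $d/\ell\ge n$ coordinates remain. Embed $f^\perp$ in them by one Haar-random isometry. With probability $1-o(1)$, its entries are at most $C\delta\ell\sqrt{n/d}=o(\sqrt{n/d})$ for all samples.

Since $\nu n=(1-o(1))d$, this isometry maps every activation into the cube of radius $(1+o(1))/\sqrt d$. It extends to $R^\star\in\mathrm{SO}(d)$ because $2n<d$. This proves property 1.

**Empirical and population losses.** Let $q=2$, or let $q=4$ with the scaled $\ell_4$ norm. In either case $b^q\le d$. With probability $1-o(1)$,
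$$
\sup_{R\in\mathrm O(d)}\Big|\frac1N\sum_i\|Rx_i\|^q-\mathbb E_x\|Rx\|^q\Big|=o(1),\tag{6}
$$
where $\mathbb E_x$ is conditional on $O$.

To see this, discard the event $|x|>2$, whose contribution is exponentially small in $n$. The summands are then at most $16d$ and are $64d$-Lipschitz in $R$ for the operator norm. Apply Hoeffding's inequality with error $1/\ell$ on a $d^{-3}$-net, which has $e^{O(d^2\ell)}$ elements. Each failure probability is at most $2e^{-cd^3/\ell^2}$.

### B.2 The learner does not find the hidden basis

Write the output as $R=[A\ \ H\ \ *]$, where $A,H\in\mathbb R^{d\times n}$ have orthonormal columns. Call a list $I$ of indices *cheap* if
$$
\ell\,|I|+\delta^{-2}\sum_{i\in I}|u_i|^2\le2d^2\ell^{-48}.
$$

**Lemma 3.** *With probability $1-o(1)$, for every cheap list and every message of at most $d^2\ell^{-48}$ bits, the learner's output satisfies*
$$
h_{\delta\tau/2}(HO)^2\le\delta^2\tau^3n.\tag{7}
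$$

*Proof.* Condition on all $(y_i,u_i)$ and on the randomness of the scheme. Fix a cheap list and a message. Let $\mathbb P$ be the joint law of $O$ and the listed activations. Let $\mathbb P_0$ be the law obtained by deleting the terms $Ou_i$.

Under $\mathbb P_0$, the matrix $H$ is independent of $O$. The rows of $H$ have length at most one. So each entry of $HO$ is at most $1$ in magnitude, and it exceeds $\delta\tau/2$ with probability at most $2e^{-n\delta^2\tau^2/8}$.

For fixed $H$, the 1-Lipschitz function $O\mapsto h_{\delta\tau/2}(HO)$ therefore has mean $o(1)$. By concentration, (7) fails with $\mathbb P_0$-probability at most
$$
\exp(-c\,\delta^2\tau^3n^2)\le\exp(-c\,d^2\ell^{-47}).
$$

Given $O$, the two laws differ by Gaussian shifts. Hence
$$
\mathbb E_0\Big(\frac{d\mathbb P}{d\mathbb P_0}\Big)^2\le\exp\Big(\delta^{-2}\sum_{i\in I}|u_i|^2\Big)\le\exp(2d^2\ell^{-48}).
$$
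By Cauchy–Schwarz, the failure probability under $\mathbb P$ is also at most $\exp(-c\,d^2\ell^{-47})$, with a smaller $c$. There are only $\exp(O(d^2\ell^{-48}))$ cheap lists and messages. A union bound finishes the proof. ∎

### B.3 Spreading a sign vector makes it Gaussian

**Lemma 4.** *If $A\in\mathbb R^{d\times n}$ has orthonormal columns and $h_\tau(A)^2\le2\tau^3n$, then*
$$
\mathbb E\|A\xi\|^2\ge(1-o(1))\,nG .
$$

*Proof.* For $0<u\le1$, define $s_u$ by $\Pr[|g_1|>s_u]=u$, and put $\gamma(u)=\mathbb E[g_1^2;\,|g_1|>s_u]$. The function $\gamma$ is concave, vanishes at $0$, and satisfies $\gamma(u)\ge u$. We first show that, uniformly in $j\le d$,
$$
\mathbb E\,T_j((A\xi)^2)\ge(1-o(1))\,n\,\gamma(j/d).\tag{8}
$$

*Regular rows.* Let $\alpha_i$ be the rows of $A$, and put $\sigma_i=|\alpha_i|$. Then $\sigma_i\le1$ and $\sum_i\sigma_i^2=n$. Call a row *regular* if $\|\alpha_i\|_\infty\le2\tau$ and $\sigma_i\ge\ell^{-2}$.

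At most $2\tau n$ rows violate the first condition. Those violating the second have total squared length at most $d\ell^{-4}$. So the regular rows have total squared length $(1-o(1))n$, and there are at least $n/2$ of them.

For regular rows put $\zeta_i=\langle\alpha_i,\xi\rangle/\sigma_i$ and $\rho_{ii'}=\mathbb E\zeta_i\zeta_{i'}$. Since $\sum_{i'}\langle\alpha_i,\alpha_{i'}\rangle^2=\sigma_i^2$, we have $\sum_{i'}\rho_{ii'}^2\le\ell^4$. Each $i$ therefore has at most $\ell^{24}$ *neighbors* $i'$, meaning those with $|\rho_{ii'}|>\ell^{-10}$.

Apply the Gaussian coupling with $\beta=3\ell^{-11}$ and $t=\ell^{-9}$. Represent the Gaussian pair as $(g_1,\rho g_1+\sqrt{1-\rho^2}\,g_2)$. It follows that any two non-neighbors can be coupled with *independent* standard Gaussians, to within $\ell^{-8}$, outside an event of probability $d^{-10}$. The same holds for each single $\zeta_i$.

*Counting large coordinates.* Let $j\ge j_0=\lceil\ell^{40}\rceil$ and $u=(1-3/\ell)j/d$, so that $s_u\le\sqrt{2\ell}$. Let $\psi$ be either of
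$$
\psi_0(t)=\mathbf 1\{|t|>s_u\},\qquad\psi_1(t)=\min\{t^2,\ell^2\}\,\mathbf 1\{|t|>s_u\},
$$
and put $\mu=\mathbb E\psi(g_1)\ge u/2$.

Both functions are nondecreasing in $|t|$. On $[-\ell,\ell]$, a shift by $\ell^{-8}$ changes the Gaussian density by a factor $1+O(\ell^{-7})$, and the mass outside is negligible compared with $\mu$. The coupling thus gives
$$
\mathbb E\psi(\zeta_i)=(1+O(\ell^{-7}))\mu,\qquad\mathbb E\psi(\zeta_i)\psi(\zeta_{i'})\le(1+O(\ell^{-7}))\mu^2
$$
for non-neighbors. For neighbors, the second expectation is at most $2\ell^2\mu$.

Take weights $c_i\in[0,1]$ on the regular rows, with sum $S\ge n/2$. Then
$$
\frac{\operatorname{Var}\sum_ic_i\psi(\zeta_i)}{(S\mu)^2}\le O(\ell^{-7})+\frac{2\ell^{26}}{S\mu}=O(\ell^{-7}).
$$
By Chebyshev's inequality, the sum equals $(1\pm2/\ell)S\mu$ with probability $1-o(1)$.

Use this first with $\psi_0$ and $c_i=1$. It shows that at most $j$ regular rows have $|\zeta_i|>s_u$. Next use it with $\psi_1$ and $c_i=\sigma_i^2$. The squared coordinates of $A\xi$ in those rows then sum to at least $(1-o(1))n\gamma(u)$. Concavity gives $\gamma(u)\ge(1-3/\ell)\gamma(j/d)$, which proves (8) for $j\ge j_0$.

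For $j<j_0$, use $T_j/j\ge T_{j_0}/j_0$, together with $\gamma(u)/u=(2+o(1))\ell$ for $1/d\le u\le j_0/d$.

*Passing to the norm.* Let $v$ be the nonincreasing vector with $T_j(v)=d\gamma(j/d)$. Apply Jensen's inequality to the decreasing rearrangement of $(A\xi)^2$. With (8) and Ky Fan dominance, this gives
$$
\mathbb E\|A\xi\|^2\ge(1-o(1))\,\frac nd\,\Psi(v).
$$

It remains to show that $dG\le(1+o(1))\Psi(v)$. With $s=s_{j/d}$,
$$
\mathbb E\,T_j(g^2)\le js^2+d\,\mathbb E(g_1^2-s^2)_+=T_j(v).
$$
Also, $T_j(g^2)^{1/2}$ is 1-Lipschitz in $g$, and $T_j(v)\ge\max\{j,\ell\}$. Put $Z=\max_jT_j(g^2)/T_j(v)$. Gaussian concentration gives
$$
\Pr[\sqrt Z>1+t]\le\sum_{j\ge1}e^{-t^2(j+\ell)/4}\le4t^{-2}e^{-t^2\ell/4}.
$$
Thus $\mathbb EZ\le1+o(1)$. Finally, $\|g\|^2\le Z\,\Psi(v)$ by Ky Fan dominance. ∎

### B.4 Completing the proof

**Lemma 5.** *Suppose $R$ satisfies (7), and let $q\in\{2,4\}$. In the plain model, $\mathbb E_x\|Rx\|^q\ge(1-o(1))G^{q/2}$. In the spiked model,*
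$$
\mathbb E_x\|Rx\|^q\ge\min\Big\{(1-o(1))\,G^{q/2},\ \ \varphi\tau^3\Big(\frac{\Lambda b\tau}{2\sqrt n}\Big)^q\Big\}.\tag{9}
$$

*Proof.* In the plain model, $\sqrt n\,Rx=HO\xi+\delta Hg$. Remove $g$ by Jensen's inequality and apply Lemma 4 to $HO$, which satisfies its hypothesis by (7).

In the spiked model,
$$
\sqrt n\,Rx=A\xi+\delta Hg+\chi\Lambda De_a,\qquad D=A-HO/\delta .
$$
Call column $a$ *exposed* if $\|De_a\|_\infty>\tau/2$.

Suppose more than $\tau^3n$ columns are exposed. Remove $\xi$ and $g$ by Jensen's inequality and use $\|z\|\ge b\|z\|_\infty$. This gives the second bound in (9).

Otherwise, the exposed columns contribute at most $\tau^3n$ to $h_\tau(A)^2$, since the columns of $A$ have unit length. In every other column, $|A_{ia}|\le|(HO)_{ia}|/\delta+\tau/2$. Hence
$$
h_\tau(A)^2\le\tau^3n+\delta^{-2}h_{\delta\tau/2}(HO)^2\le2\tau^3n .
$$
The vector $A\xi$ is symmetric and independent of the other terms, so convexity gives $n\,\mathbb E_x\|Rx\|^2\ge\mathbb E\|A\xi\|^2$. Lemma 4 gives the first bound in (9) for $q=2$. In both models, that bound passes to $q=4$ by Jensen's inequality. ∎

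*Proof of Theorem 2.* If $k\le n\ell^{-73}$, use the spiked model with $\varphi=1$ and $\Lambda^2=k\tau^{-5}=k\ell^{65}$. Then $\Lambda^2\le\delta^4n$ and $\delta^{-2}|u|^2=k\ell^{73}$. For $q=2$, the second term in (9) equals $d/(4n)\ge\ell^2/4>G$.

If $k>n\ell^{-73}$, use the plain model. Then $\delta^{-2}|u|^2=n\ell^4\le k\ell^{77}$.

In both cases, every list of at most $d^2/(k\ell^{125})$ indices is cheap. Lemmas 3 and 5, together with (6), give $L(R)\ge(1-o(1))G$. This and property 1 hold with probability $1-o(1)$ over the data and the scheme. Averaging gives a fixed set of activations with both properties. ∎

## C Proof of Theorem 3

Constants may now depend on $p$, and we may assume that $\varepsilon$ is small. Let $x=x_i/|x_i|$ with probability proportional to $|x_i|^p$. For $V=\sqrt d\,R$,
$$
L_p(R)=\frac1d\sum_j\mathbb E_x|\langle v_j,x\rangle|^p .
$$

**Approximating the clipped loss.** For a clipping level $K\ge1$, consider the functions $f(x)=\min\{|\langle v,x\rangle|,K\}^p$ with $|v|\le\sqrt d$. At scale $t$, group the vectors $v$ by their approximation (4) with $\beta=\varepsilon t^{1/p}$.

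Two functions in one cell satisfy $f^{1/p}\le f'^{1/p}+2\varepsilon t^{1/p}$ on the sample. By convexity, $f\le(1+C\varepsilon)f'+C\varepsilon t$. After rescaling $\varepsilon$, condition (3) holds with
$$
\mathcal H(t)\le C\,d\,\ln(2B+1)/(\varepsilon^2t^{2/p}).
$$
The sum of $t\mathcal H(t)$ over dyadic $t<K^p$ is geometric. So Lemma 1 applies with
$$
B=C_{p,\varepsilon}\,d\,K^{p-2}\ln(2dK).\tag{10}
$$

The choice $K=\sqrt d$ clips nothing. Since $L_4\ge1$, it proves the last sentence of (c).

**Proof of (a).** Take $K=\lambda/\varepsilon$, so that (10) is $O_{p,\varepsilon}(d^{2-2/p}\ln d)$. In step 1, the selector sends a sample satisfying the conclusion of Lemma 1.

Let $\mathcal C(V)$ be the full clipped loss. Averaging that conclusion over the rows shows that every $V\in\mathcal G$ satisfies
$$
\mathcal C(V)\le(1+C\varepsilon)\,\mathcal C(V^\star)+C\varepsilon.\tag{11}
$$
Also $V^\star\in\mathcal G$, so step 3 can always be carried out.

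*Size.* Every cap that is sent contains $V^\star$. The update therefore lowers $\|V^\star-W\|_F^2$ by at least $\lambda^2$. This quantity starts at $d^2$, so there are at most $d^2/\lambda^2=d^{2-2/p}$ updates.

Step 2 deletes at most $1+\eta^{-1}\ln|\mathcal N|$ caps, which is polynomial in $d$. Each round thus uses at most one activation and $O_{p,\varepsilon}(\ln d)$ bits.

*Loss.* Fix a row $j$ and a normalized activation $x$. For the random output $V$, put $t=\langle v_j,x\rangle$ and $t^\star=\langle v^\star_j,x\rangle$.

At termination, step 4 found no cap, so $|t^\star-\langle w_j,x\rangle|\le\lambda$. Moreover, no cap at $W$ holds more than an $\eta$ fraction of the remaining matrices. This is true in every direction, including those of activations the learner never saw. Hence $|t-t^\star|\le2\lambda$ with probability at least $1-2\eta$.

Let $e(t)=(|t|^p-K^p)_+$ be the part removed by clipping. If $|t-t^\star|\le2\lambda$ and $e(t)>0$, then $|t^\star|\ge(1-2\varepsilon)|t|$. So $e(t)\le e(t^\star)+C\varepsilon|t^\star|^p$ on this event. In all cases $e(t)\le d^{p/2}$. Therefore
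$$
\mathbb E\,e(t)\le e(t^\star)+C\varepsilon|t^\star|^p+2\varepsilon .
$$

Average over $j$ and $x$ and add (11). This gives
$$
\mathbb EL_p(R)\le(1+C\varepsilon)L_p(V^\star/\sqrt d)+C\varepsilon .
$$
Restricting to the net changes the optimum by at most $p\varepsilon$, and the optimum is at least $1$. Rescaling $\varepsilon$ proves (a).

**Proof of (b).** Apply Theorem 2 to the scaled $\ell_p$ norm, for which $k=d^{2/p}$. The activations have length $1+o(1)$, so $L_p(R^\star)=1+o(1)$. Jensen's inequality gives $L_p(R)\ge(1-o(1))L(R)^{p/2}$. By the law of large numbers, $G^{p/2}\to\mathbb E|g_1|^p$.

**Proof of the lower bound in (c).** Use the spiked model with rare, large spikes:
$$
\Lambda^2=\delta^4n,\qquad\varphi=\ell^{108}/d .
$$
Section B.1 gives $L_4(R^\star)=1+o(1)$. Since $b^4=d$, the second term of (9) with $q=4$ equals $\varphi\tau^7\delta^8d/16=\ell/16$. The first term is $3-o(1)$. By (6) and Lemma 3, it remains to show that the sampled list is cheap with probability $1-o(1)$.

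On the first $2n$ coordinates, $\mathbb E_xxx^{\mathsf T}\succeq(\delta^2/n)I$. The empirical second moment differs from this expectation by $O(N^{-1/2})$ in expected Frobenius norm. So it is at least $(\delta^2/2n)I$ with probability $1-o(1)$.

The normalized leverage scores are then at most $2\ell^4/N$. The other listed sampling probabilities are $(1+o(1))/N$.

With probability $1-o(1)$, at most $2\varphi N$ activations carry a spike. By Markov's inequality, the sample then contains at most $\ell^5\varphi B$ spiked activations with probability $1-o(1)$. Each of these has $\delta^{-2}|u|^2=n$, and the others have $u=0$. Hence
$$
\ell B+\delta^{-2}\sum_{i\in I}|u_i|^2\le\ell B+\ell^{111}B\le2d^2\ell^{-48}
$$
whenever $B\le d^2\ell^{-159}$. The list is cheap, and averaging over the data proves (c). ∎
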